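# Single-Exit Removal of Bounded Clutter: A Subexponential Approximation Scheme and a Square-Root Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile manipulator must carry $n$ boxes, one at a time, out of a rectangular room with one exit, traveling as little as possible. The known optimal algorithm takes $O(n2^n)$ steps, and greedy algorithms do well in experiments. We study a round robot and clutter of bounded size and density, in which each box has a bounded number of prescribed nearby grasps. For every fixed $\varepsilon>0$, we compute a $(1+\varepsilon)$-optimal plan in time $2^{O(\sqrt n\log^6 n)}$, up to a polynomial factor in the input length. The exponent $1/2$ cannot be lowered unless 3-SAT with $\nu$ clauses is solvable in time $2^{O(\nu^{1-\delta})}$ for some $\delta>0$. We also determine the exponent of the best polynomial-time approximation ratio, assuming $\mathrm P\ne\mathrm{NP}$. Every feasible order, executed along shortest paths, is an $O(\sqrt n)$-approximation. A ratio of $n^{1/2-\varepsilon}$ is NP-hard to achieve, even for disjoint identical cubes with two grasp positions each.

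## 1 Introduction

We ask how much computation is needed to clear a cluttered room almost optimally. In the clutter removal problem (CRP) of Tang and Yu [1], a mobile robot grasps each of $n$ objects once and carries it to an exit. Each removal changes the routes and grasps available afterward, so the order matters. Tang and Yu proved NP-hardness using long, interlocking objects, and gave an $O(n2^n)$ dynamic program. On random scenes of cuboids, they found greedy sequencing to be nearly optimal. Two questions remain for such ordinary objects. Can a fast algorithm guarantee a good sequence? If not, must a good guarantee cost about $2^n$ time?

We answer both questions for one exit, a round omnidirectional base, and boxes of bounded size and density with prescribed grasps. Perception, pushing and regrasping are outside our scope. No polynomial-time algorithm has a guarantee substantially better than that of an arbitrary feasible order, unless $\mathrm P=\mathrm{NP}$. However, a near-optimal plan can always be found in time exponential in roughly $\sqrt n$.

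CRP is related to motion planning among movable obstacles, which is intractable in general [3], and it has been extended to several robots [2]. The closest geometric inapproximability result that we know concerns disassembly. Goldwasser and Motwani [4] showed that extracting one of $n$ unit disks with the fewest removals is quasi-NP-hard to approximate within $2^{\log^{1-\gamma}n}$. Our reduction starts from the related problem of satisfying a monotone circuit with few true inputs [5, 6, 7]. The published bounds that we know for this problem are too weak for our purpose, so the Appendix proves the one we need.

On the algorithmic side, exponential-time approximation and subexponential algorithms have been studied for vertex-ordering problems [8, 9]. Our algorithm uses planar separators [10] and quadtrees with portals [11]. Storing rounded values on a tree decomposition is also a known technique [12]. The additional difficulty in CRP is that the distance to one portal may change $n$ times. Rounding these distances is unsafe, because a route may cross a separator many times. We resolve this with a hierarchy of random ranks, in the spirit of skip lists [13] and least-element lists [14].

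This work makes three contributions for the class of scenes above. First, we give a deterministic approximation scheme with running time $2^{O(\sqrt n\log^6n)}$ times a polynomial (Theorem 4). It rests on a result for general roadmaps: all trips of a plan can be approximately certified with polylogarithmic information per vertex. Second, we show that $\sqrt n$ is the polynomial-time approximation threshold up to a factor $n^\varepsilon$, unless $\mathrm P=\mathrm{NP}$ (Proposition 1 and Theorem 1). Third, we show that a scheme with exponent $n^{1/2-\delta}$ would solve 3-SAT in time $2^{O(\nu^{1-\delta})}$ (Theorem 2).

Section 2 fixes the model, and Section 3 bounds the cost of an arbitrary order. Section 4 proves the hardness results. Section 5 develops the approximation scheme, and Section 6 discusses what remains open.

## 2 The Clutter Removal Problem

The robot's base is an open disk of radius 1. Its center moves in an axis-parallel rectangle $R$, and the exit is a point $e\in\partial R$. The room contains movable boxes $o_1,\dots,o_n$, called *objects*, and possibly some static boxes. Each box has a rectangular *footprint* of arbitrary orientation. Footprints may overlap.

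The *inflated footprint* of a box is the set of points at distance less than 1 from its footprint. A point of $R$ is *free* if it lies in no inflated footprint of a remaining box. The exit is always free.

Each object has a list of *grasps* $(g,P)$. Here $g\in R$ is a base position. The set $P$ contains the *prerequisites*, which are objects that must already be gone, for example because they lie on top or obstruct the fingers.

In one step, the robot moves through free points from $e$ to the position of a grasp whose prerequisites are gone. It lifts the object and returns through free points to $e$. The arm and its load pass above the clutter, so a lifted object is no longer an obstacle. A *plan* removes all objects, and its cost is the distance traveled. We assume that a plan exists and write $\mathrm{OPT}$ for the minimum cost.

Fix a constant $\Delta\ge 11$. An instance is *bounded* if:

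1. every footprint has diameter at most $\Delta$, and every unit disk meets at most $\Delta$ footprints;
2. every object has at most $\Delta$ grasps, whose positions and prerequisites are within distance $\Delta$ of it;
3. there are at most $\Delta n$ static boxes.

This class is modeled on the cuboid scenes with sampled grasps in [1]. The size of the room is unrestricted, and coordinates are rational. Hidden constants may depend on $\Delta$ and on the fixed parameters $\varepsilon$ and $\delta$. We take $n$ to be sufficiently large, since instances of constant size can be searched exhaustively.

## 3 Preliminary Structural Analysis

Removing an object never destroys a route or a grasp. Hence every partial plan can be completed, as observed in [1]. Shortest paths for a disk can be computed to any required precision in polynomial time [15], so some plan is easy to find. For bounded instances, such a plan already has a nontrivial guarantee.

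**Proposition 1.** *In a bounded instance, $\mathrm{OPT}=\Omega(n^{3/2})$. Every plan that travels along shortest free paths costs at most $\mathrm{OPT}+O(n^2)$, and is therefore an $O(\sqrt n)$-approximation.*

*Proof.* A disk of radius $r\ge1$ meets $O(r^2)$ footprints. Thus half of the objects are at distance $\Omega(\sqrt n)$ from $e$, and
$$\mathrm{OPT}\ge 2\sum_i\big(\operatorname{dist}(e,o_i)-\Delta\big)=\Omega(n^{3/2}).$$
It now suffices to show that any reachable point $g$ can be reached by a path of length $|eg|+O(n)$.

Let $F$ be the component of the current free space that contains $e$ and $g$. Since $R$ is a topological disk and $F$ is closed and connected, each component of $R\setminus F$ has a connected boundary relative to $R$. This boundary lies in $F$, on the boundaries of inflated footprints. These boundaries and the parts of the segment $eg$ inside $F$ therefore form a network of free arcs joining $e$ to $g$. The entire network has length at most $|eg|+O(n)$. ∎

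The proposition applies to the greedy and tree-search orders of [1], and equally to an order chosen without regard to cost.

## 4 Hardness of Near-Optimal Clutter Removal

We build a monotone circuit out of identical cubes and place it behind a corridor of length $\Theta(n)$. Satisfying the circuit opens a shortcut of length $O(\sqrt n)$. The cost of a plan then depends mainly on how many cubes it removes before the shortcut opens.

### 4.1 Monotone Circuits

A *circuit* consists of inputs and two-input AND and OR gates, with no constants. Its *size* counts inputs and gates. Let $\operatorname{wt}(C)$ be the least number of true inputs that makes the output of $C$ true.

**Lemma 1.** *For every $\delta\in(0,1/2)$, a polynomial-time reduction maps a 3-CNF formula to a circuit $C$ with $m$ inputs and size $m^{O(1)}$, where $m$ is at least the number of clauses. If the formula is satisfiable, then $\operatorname{wt}(C)\le m^\delta$. Otherwise $\operatorname{wt}(C)\ge m^{1-\delta}$.*

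The proof is in the Appendix. We also need a small gap with nearly linear size.

**Lemma 2.** *For some $\gamma\in(0,1]$, a polynomial-time reduction maps a 3-CNF formula with $\nu$ clauses to an integer $v\le\nu\log^{O(1)}\nu$ and a circuit $C$ of size $O(v)$. If the formula is satisfiable, then $\operatorname{wt}(C)\le v$. Otherwise $\operatorname{wt}(C)\ge(1+\gamma)v$.*

*Proof.* Apply Dinur's quasilinear PCP theorem [16], followed by the degree reduction of [17]. This gives a 3-CNF formula with $v\le\nu\log^{O(1)}\nu$ variables, each occurring at least once and $O(1)$ times. It is satisfiable if the original formula is. Otherwise every assignment violates a constant fraction of its clauses.

Treat the $2v$ literals as independent inputs. Let $C$ require a true literal in each clause and a true literal for each variable. A satisfying assignment gives weight $v$. In the unsatisfiable case, an accepted input must contain both literals of $\Omega(v)$ variables, because each such variable repairs only $O(1)$ clauses. ∎

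A *drawing* of a circuit is an orthogonal layout on a grid of pitch 1000. Wires consist of straight *runs*. They may bend, branch at T-junctions, and cross at right angles. At a gate, the two incoming wires arrive from opposite sides, and the outgoing wire leaves perpendicularly. The last run of each incoming wire starts at a bend and contains no crossing or branch.

A circuit of size $\sigma$ has a drawing with $O(\sigma)$ runs in a square of side $O(\sigma)$, with its inputs on one side and its output on the opposite side. To obtain one, give each gate and each connection $O(1)$ rows and columns of its own.

### 4.2 The Wire and Gate Gadgets

Every object is an axis-parallel cube of side $1/2$, centered at an integer point. It *faces* one of the four axis directions. A cube at $p$ facing the unit vector $u$ has the two grasp positions
$$p+10u\qquad\text{and}\qquad p+11u,$$
with no prerequisites. Among integer positions, a cube at $q$ blocks exactly $q$ and its four axis neighbors. Indeed, an axis neighbor is at distance $3/4$ from the footprint, while a diagonal neighbor is at distance $3\sqrt2/4>1$.

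**Wires.** A wire is a sequence of cubes spaced 10 or 11 apart, each facing its predecessor. The predecessor blocks both grasp positions, so it must be removed first.

Place a cube at each bend, branch point and free end. The first cube of an input wire faces away from the wire, toward empty space. At a crossing, each wire has a cube 5 units before the crossing point and another 5 units after it. The two wires then do not interact.

**Gates.** Use local coordinates in which the gate is at the origin and its outgoing wire points up. The first cube of that wire is at $(0,10)$ and faces down. Its grasp positions are $(0,0)$ and $(0,-1)$. Shift the last runs of the incoming wires sideways by at most 2, so that they end in the following cubes.

| Gate | Last incoming cubes | Effect |
|---|---|---|
| AND | $(0,0)$ and $(0,-1)$ | Each blocks both grasp positions. |
| OR | $(0,1)$ and $(0,-2)$ | Each blocks a different one of the two positions. |

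The outgoing cube of an AND gate has a free grasp position exactly when both incoming cubes are gone. For an OR gate, this happens exactly when at least one is gone.

Every stretch of wire between these prescribed cubes has integer length at least 90. Its length is therefore a sum of 10s and 11s, and it can be filled with cubes.

### 4.3 Reducing Circuits to Clutter Removal

Let $s\ge2000$ be a multiple of 1000. Suppose that a circuit is drawn in $Q=[-s,s]\times[0,2s]$. Its output wire arrives at the origin from above, and the rest of the drawing stays at least 1000 from $\partial Q$. Call the cube at the origin the *key*. Set
$$R=[-s,s]\times[-1000(s+1),\,2s],\qquad e=(0,-1000(s+1)).$$
We add the following cubes below $Q$ (Fig. 1).

- **Walls.** For $j=1,\dots,s$, wall $j$ lies on the line $y=-1000j$. For odd $j$, it has a cube at every even $x\in[-s,s-10]$. For even $j$, it has a cube at every even $x\in[-s+10,s]$. The robot cannot pass between consecutive cubes.
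- **Trunk.** The output wire continues from the key down the line $x=0$, with spacing 10, to the last wall. The wall cubes with $x=0$ belong to this wire.
- **Branches.** For each wall $j$ and each $r\in\{1,2,3,4\}$, a wire leaves the trunk at height $-1000j+200r$. It runs right to $x=202r$, then down, and ends in the wall cube $(202r,-1000j)$.

In each wall, the trunk and branches contain one cube from each even residue class of $x$ modulo 10. Every other wall cube faces along the wall toward the one in its class. Its predecessor is the cube 10 units ahead. Thus each wall consists of five interleaved wires, and no cube below $Q$ can be removed before the key.

```
+-----------------------------+
|         circuit in Q        |
|             key             |
|==============:===========   |   wall 1
|              :              |
|   ===========:==============|   wall 2
|             ...             |
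|   ===========:==============|   wall s
|                             |
+--------------e--------------+
```
*Fig. 1. The instance, not to scale. The trunk is dotted, and the branches are omitted.*

The instance is bounded and has no static boxes. It has $n=\Theta(s^2)$ cubes: the walls contain $\Omega(s^2)$, and $R$ contains $O(s^2)$ integer points.

Let $\mu$ be the least number of removals, up to and including the key, that the wire and gate rules allow. Let $\Lambda$ be the length of a shortest free path from $e$ to $Q$ when exactly the cubes below $Q$ are present.

**Lemma 3.** *The instance is feasible, $s^2\le\Lambda=O(s^2)$, and $\mathrm{OPT}\le2\Lambda\mu+O(s^3)$. In every plan, each removal up to and including the key costs at least $2\Lambda$.*

*Proof.* We first check that free grasp positions are always reachable. Enclose the two incoming cubes of each gate in a disk of radius 3 about their midpoint. Enclose every other cube that is not on a wall in a disk of radius 3 about its center. These disks contain the corresponding inflated footprints. They are pairwise disjoint, lie in $R$, and stay more than 2 away from the wall lines.

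The points of $R$ at distance at least 2 from all wall lines form rectangular *bands*. Any two points of a band outside the disks are joined by a free path of length $O(s)$: follow the segment between them and go around each disk it meets.

Every free grasp position is within $O(1)$ travel of such a point. If it lies in a disk, at most one cube of that disk remains, and the robot can move straight away from it. If it lies on or beside a wall line, the robot can move vertically into a band.

Consecutive bands are joined at the open end of the wall between them. Hence every free grasp position is reachable at cost $O(s^2)$, and a cube can be removed exactly when the wire and gate rules allow it. Setting all inputs to true makes every gate true, so all cubes can be removed.

The open ends of the walls alternate sides, which gives $\Lambda\ge(s-1)(2s-20)\ge s^2$. Every removal up to and including the key uses a grasp position in $Q$ while all cubes below $Q$ are present. It therefore costs at least $2\Lambda$.

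For the upper bound, first make $\mu$ removals ending with the key, each of cost $2\Lambda+O(s)$. Next remove the $O(s)$ trunk cubes, each at cost $O(s^2)$. The line $x=0$ is now free from $e$ to $Q$, so each of the $O(s^2)$ remaining cubes costs $O(s)$. Since $\mu=O(s^2)$, the total is $2\Lambda\mu+O(s^3)$. ∎

To reach a gap of nearly $\sqrt n$, we need a drawing with nearly as many inputs as it has area. We obtain one by substituting a circuit into itself, a standard amplification device (see [5]), and laying out the result recursively, as in the H-trees of VLSI design.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$, bounded single-exit CRP is NP-hard to approximate within $n^{1/2-\varepsilon}$. This holds for disjoint identical cubes with two prescribed grasp positions each, with no prerequisites and no static boxes.*

*Proof.* Apply Lemma 1 with $\delta=\varepsilon/6$, obtaining a circuit $C$ with $m$ inputs and size $\sigma$. Choose a constant $D$ such that $\sigma\le m^{\delta D}$, and put $M=m^D$.

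Let $C_0$ be a single input. Form $C_{h+1}$ by feeding the outputs of $m$ copies of $C_h$, on disjoint inputs, into one copy of $C$. Then $\operatorname{wt}(C_D)=\operatorname{wt}(C)^D$.

For a suitable constant $c$, we claim that $C_h$ has a drawing of side $s_h=c\sigma(5\sqrt m)^h$, with its output on the boundary. Arrange the $m$ drawings of $C_h$ in a $\lceil\sqrt m\rceil\times\lceil\sqrt m\rceil$ array, separated by channels of width $O(m)$. Draw $C$ beside the array. Connect each output to its input of $C$ by $O(1)$ runs on tracks of its own. The resulting side is at most
$$\lceil\sqrt m\rceil(s_h+c\sigma)+c\sigma\le5\sqrt m\,s_h,$$
which proves the claim. Build the CRP instance for $C_D$ with $s=\Theta(s_D)$. This takes polynomial time, and
$$s=O(M^{1/2+\delta}),\qquad n=O(M^{1+2\delta}).$$

Suppose that the formula is satisfiable. Choose at most $M^\delta$ true inputs satisfying $C_D$. Only the copies of $C$ above these inputs carry a true signal, and there are at most $DM^\delta$ of them. Each copy, together with the wires entering it, has $O(\sigma)$ runs of length $O(s)$. Removing the cubes on true wires reaches the key, so $\mu=O(M^{2\delta}s)$. Lemma 3 gives $\mathrm{OPT}=O(M^{2\delta}s^3)$.

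Suppose that the formula is unsatisfiable. The inputs whose first cubes are removed before the key must satisfy $C_D$. Hence $\mu\ge M^{1-\delta}$ and $\mathrm{OPT}\ge2M^{1-\delta}s^2$.

The ratio of the two bounds is $\Omega(M^{1-3\delta}/s)=\Omega(M^{1/2-4\delta})$. On the other hand, $n^{1/2-\varepsilon}=O(M^{1/2-5\delta})$. An approximation with that ratio would therefore decide all sufficiently large formulas. ∎

**Theorem 2.** *There is an $\varepsilon_0>0$ with the following property. Suppose that, for some $\delta\in(0,1/2)$, a $(1+\varepsilon_0)$-optimal plan for instances of the kind in Theorem 1 can be computed in time $2^{O(n^{1/2-\delta})}$ times a polynomial in the input length. Then 3-SAT with $\nu$ clauses can be decided in time $2^{O(\nu^{1-\delta})}$.*

*Proof.* Draw the circuit of Lemma 2 in a square of side $O(v)$. The drawing uses at most $cv^2$ cubes, for a constant $c$. Extend each input wire backward by $W=\lceil2c/\gamma\rceil v$ further cubes. Build the instance with $s=\Theta(v)$, so that $n=\Theta(v^2)$.

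If the formula is unsatisfiable, then $\mu\ge(1+\gamma)vW$. If it is satisfiable, then $\mu\le(1+\gamma/2)vW+O(v)$. In the latter case, by Lemma 3, a $(1+\varepsilon_0)$-optimal plan lifts the key within $(1+\varepsilon_0)(\mu+O(s))$ removals. For $\varepsilon_0=\gamma/4$ and large $v$, this is less than $(1+\gamma)vW$.

Counting these removals therefore decides the formula. The time is $2^{O(v^{1-2\delta})}\operatorname{poly}(\nu)\le2^{O(\nu^{1-\delta})}$. ∎

**Remark.** Theorem 2 is an unconditional implication. It becomes a lower bound under the hypothesis of Stearns and Hunt [18] that satisfiability has power index 1. We do not assume the stronger Exponential Time Hypothesis, of which refutations were recently announced (see the discussion in [9]).

## 5 A Subexponential Approximation Scheme for CRP

We first treat a discrete problem that makes no geometric assumptions. We then reduce bounded CRP to it. Throughout, $\varepsilon\in(0,1]$ is fixed.

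A *roadmap instance* has an undirected multigraph with positive integer edge lengths and an exit vertex $e$. Each edge has a set of objects, its *blockers*, and is open once all of them are gone. Grasp positions are vertices, and plans are defined as before. Let $N\ge2$ bound all edge lengths and the numbers of vertices, edges, objects and grasps.

The *interaction graph* has one node for each vertex and each object. It joins the endpoints of each edge to each other and to the blockers of that edge. It also joins each object to its grasp positions and prerequisites.

### 5.1 Certifying All Trips with Few Labels

Suppose that each edge opens at a given nonnegative integer time. Let $d_\tau(x)$ be the distance from $e$ to $x$ along edges open at time $\tau$.

A *label* is a pair $(\tau,\ell)$ of nonnegative integers. An assignment of a set of labels to each vertex is *valid* if:

- the only label at $e$ is $(0,0)$;
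- for each label $(\tau,\ell)$ at a vertex $x\ne e$, there are an edge $xy$ open at time $\tau$ and a label $(\tau',\ell')$ at $y$ such that $\tau'\le\tau$ and $\ell\ge\ell'+\operatorname{len}(xy)$.

By induction on $\ell$, a label $(\tau,\ell)$ at $x$ in a valid assignment implies $d_\tau(x)\le\ell$. Labeling every trip along its whole route could put $2n$ labels on a vertex. The next lemma shows that very few are needed.

**Lemma 4.** *Let $(\tau_1,g_1),\dots,(\tau_k,g_k)$ be requests with $k\le2N$ and $d_{\tau_i}(g_i)<\infty$. There is a valid assignment with $O(\log^4N)$ labels per vertex in which each $g_i$ has a label $(\tau,\ell)$ satisfying*
$$\tau\le\tau_i,\qquad \ell\le(1+\varepsilon)\,d_{\tau_i}(g_i).$$
*All labels have $\tau\in\{0,\tau_1,\dots,\tau_k\}$ and $\ell\le2N^2$.*

*Proof.* Sort the requests so that $\tau_1\le\dots\le\tau_k$. For each $i$, fix a shortest path from $g_i$ to $e$ at time $\tau_i$. Put $h=\lceil\log_2(4N)\rceil$ and $\beta=\varepsilon/(2h)$. The *class* of request $i$ at a vertex $x\neq e$ of its path is
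$$\lfloor\log_{1+\beta}d_{\tau_i}(x)\rfloor.$$
These distances lie between 1 and $N^2$, so there are $O(\log^2N)$ classes. Give each request an independent random *rank* $r_i\ge0$, with $\Pr[r_i\ge j]=2^{-j}$. With probability at least $3/4$, all ranks are at most $h$.

*Construction.* Process the requests in order. Request $i$ walks along its path from $g_i$. It stops at the first vertex $y$ that is either $e$ or has been labeled by an earlier request of strictly higher rank and the same class at $y$. Let $(\tau',\ell')$ be such a label, or $(0,0)$ if $y=e$. Each vertex $x$ visited before $y$ receives the label
$$\big(\tau_i,\ \ell'+d_{\tau_i}(x)-d_{\tau_i}(y)\big).$$
The resulting assignment is valid.

*Accuracy.* Suppose that all ranks are at most $h$. We show by induction on $i$ that the label placed by request $i$ at $x$ satisfies
$$\ell\le(1+\beta)^{h-r_i}d_{\tau_i}(x).\tag{1}$$
This is clear if the request stops at $e$. Otherwise, it stops at $y$ on a label of some request $j$ with $r_j>r_i$. The two requests have the same class there, so
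$$\ell'\le(1+\beta)^{h-r_j}d_{\tau_j}(y)\le(1+\beta)^{h-r_j+1}d_{\tau_i}(y)\le(1+\beta)^{h-r_i}d_{\tau_i}(y).$$
Adding $d_{\tau_i}(x)-d_{\tau_i}(y)$ gives (1). Since $(1+\beta)^h\le1+\varepsilon$, each $g_i$ has a label as required. If request $i$ stops immediately, the label on which it stops serves this purpose.

*Sparsity.* Fix a vertex $x\ne e$, a class $c$ and a rank $r\le h$. Call request $i$ a *candidate* if it would label $x$, with class $c$, were its rank equal to $r$. This event depends only on the ranks of earlier requests.

Raising the rank of a request can only extend its walk. Thus a candidate of rank greater than $r$ also labels $x$. No later request is then a candidate, since a request of rank $r$ and class $c$ arriving at $x$ would stop there.

Given the earlier ranks, a candidate of rank at least $r$ has rank greater than $r$ with probability $1/2$. The probability that $x$ receives $j$ or more labels of class $c$ and rank $r$ is therefore at most $2^{-j}$. There are $O(N\log^3N)$ triples $(x,c,r)$. For a suitable $j=O(\log N)$, the probability that any triple receives $j$ labels is at most $1/4$.

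With probability at least $1/2$, both the accuracy and sparsity bounds hold. Each vertex then has $O(\log^2N\cdot\log N\cdot\log N)$ labels. ∎

### 5.2 Dynamic Programming over a Tree Decomposition

Validity is a local condition, so we can search for the removal order and its labels together. The search is deterministic, as randomness was used only to show that the labels exist.

**Theorem 3.** *Suppose that the interaction graph of a feasible roadmap instance has bounded degree and treewidth at most $w$, where $w\ge1$. Then a $(1+\varepsilon)$-optimal plan can be computed in time $2^{O(w\log^5N)}$.*

*Proof.* We set up a constraint problem with one variable per node of the interaction graph.

The variable of object $o_i$ specifies a grasp, two integers $a_i,b_i\in[0,2N^2]$, and a removal time
$$t_i\in\{i,\ n+i,\ \dots,\ (n-1)n+i\}.$$
These times are automatically distinct, and they can realize every order. An edge is open at time $\tau$ if all its blockers have removal times at most $\tau$.

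The variable of a vertex specifies a set of $O(\log^4N)$ labels, with the constant from Lemma 4. Each label has $\tau\le n^2$ and $\ell\le2N^2$. Every variable thus has $2^{O(\log^5N)}$ possible values.

At each vertex we impose validity. At each object $o_i$, with chosen grasp $(g,P)$, we require that:

1. every object in $P$ has removal time less than $t_i$;
2. $g$ has a label $(\tau,a_i)$ with $\tau<t_i$;
3. $g$ has a label $(\tau,b_i)$ with $\tau\le t_i$.

The objective is to minimize $\sum_i(a_i+b_i)$.

Given a solution, remove the objects in order of their times. The labels supply an outward route of length at most $a_i$ and a return route of length at most $b_i$. This gives a plan whose cost is at most the objective value.

Conversely, choose times and grasps from an optimal plan. Apply Lemma 4 to the $2n$ requests $(t_i-1,g_i)$ and $(t_i,g_i)$, where $g_i$ is the grasp position used for $o_i$. This gives a solution of value at most $1+\varepsilon$ times the optimal cost.

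It remains to solve the constraint problem. Compute a tree decomposition of width $O(w)$ in time $2^{O(w)}\operatorname{poly}(N)$ [19]. Add to each bag all neighbors of its nodes. The result is still a tree decomposition of width $O(w)$, because the degree is bounded. Each constraint involves only one node and its neighbors, so it now lies within a bag. Standard dynamic programming over assignments to bags finds an optimal solution in the stated time. ∎

### 5.3 From Scenes to Roadmaps

**Lemma 5.** *Consider a bounded instance in which every object is within distance $n^3$ of $e$. In polynomial time, one can construct a roadmap instance with $N=n^{O(1)}$ whose interaction graph has bounded degree and treewidth $O(\sqrt{n\log n})$. With lengths read in units of $n^{-2}$, every roadmap plan yields a plan in the scene of no greater cost, and the roadmap optimum is at most $(1+\varepsilon)\mathrm{OPT}+O(n)$.*

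*Proof.* Let $\phi(y)$ be 1 plus the distance from $y$ to the nearest footprint or to $e$, whichever is smaller. This function is 1-Lipschitz.

*Cells.* Start with an axis-parallel square centered at $e$, whose side is a power of two between $8n^3$ and $16n^3$. Split a square of side $a>1$ into four whenever it contains a point with $\phi\le(\Delta+2)a$. The resulting closed squares are the *cells*.

At each of $O(\log n)$ scales, $O(n)$ squares are split. Hence there are $O(n\log n)$ cells. On a cell of side $a$ we have $a\le\phi=O(a)$, where the upper bound holds because its parent was split. Touching cells therefore have comparable sides, and each cell touches $O(1)$ others. A cell meeting an inflated footprint or a grasp position has side 1, and meets only $O(1)$ of them.

*Vertices.* Fix a small constant $\eta>0$ with $1/\eta$ an integer. The roadmap vertices, called *portals*, are the following points of $R$:

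- the exit and all grasp positions;
- points spaced $\eta a$ apart on the sides of each cell of side $a$, including its corners;
- the endpoints of the intersections of cell sides with $R$ and with individual inflated footprints.

Each cell contains $O(1)$ portals.

*Edges.* Consider a cell, two portals in it, and a subset $B$ of the objects whose inflated footprints meet it. Suppose that the portals are joined by a free path within the cell when exactly the objects of $B$ are gone. Then add an edge with blockers $B$. Its length is that of the shortest such path, overestimated by at most $2n^{-2}$ so as to be a positive multiple of $n^{-2}$. Each computation involves $O(1)$ segments and circular arcs, and takes time polynomial in the input length.

Every open edge represents a free path. Thus a roadmap plan yields a plan in the scene of no greater cost.

*Treewidth.* Join two cells if they share a segment. This graph is planar and has bounded degree, and its treewidth is $O(\sqrt{n\log n})$ [10]. Assign each portal and object to a cell that meets it. Each cell receives $O(1)$ nodes, and adjacent nodes of the interaction graph are assigned to cells $O(1)$ steps apart. The interaction graph therefore has bounded degree.

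Take a tree decomposition of the cell graph. Replace each cell in a bag by all nodes assigned to cells within a suitable constant number of steps. This gives a tree decomposition of the interaction graph of width $O(\sqrt{n\log n})$.

*Accuracy.* At any stage of a plan, let $\pi$ be a shortest free path from $e$ to a grasp position, and let $d$ be its length. By the proof of Proposition 1, $d\le2n^3$, so $\pi$ stays in the initial square.

We claim that the side lengths of the cells met by $\pi$ sum to $O(d+1)$. Divide $\pi$ into pieces so that a piece starting at $y$ has length $\phi(y)/2$, except that the last may be shorter. Such a piece meets $O(1)$ cells, each of side $\Theta(\phi(y))$. For the last piece, $\phi(y)\le d+1$. The claim follows by summing.

Each cell side contains $O(1)$ maximal free segments, and their endpoints are portals. The path $\pi$ meets each of these segments in a connected set, since otherwise it could be shortened along the segment. We can therefore cut $\pi$ into subpaths that each lie in one cell, using $O(1)$ cut points on each cell met.

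The cells of two consecutive subpaths share either just a corner, which is a portal, or a whole side of the smaller cell. In the second case, let that side have length $a$. The cut point is within $\eta a$ of a portal on the same free segment. Make a detour to this portal and back.

The detours add $O(\eta(d+1))$, with a hidden constant independent of $\eta$. Overestimating the lengths of the $O(n\log n)$ subpaths adds $O(1)$. For sufficiently small $\eta$, the roadmap thus has an open route of length at most $(1+\varepsilon)d+O(1)$. Summing over the $2n$ legs of an optimal plan completes the proof. ∎

**Theorem 4.** *For every fixed $\varepsilon>0$, a $(1+\varepsilon)$-optimal plan for bounded single-exit CRP can be computed deterministically in time $2^{O(\sqrt n\log^6n)}$ times a polynomial in the input length.*

*Proof.* We may assume $\varepsilon\le1$. If some object is farther than $n^3$ from $e$, then $\mathrm{OPT}=\Omega(n^3)$. By Proposition 1, any plan that uses shortest paths is then within a factor $1+O(1/n)$ of optimal.

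Otherwise, apply Lemma 5 and Theorem 3, each with accuracy $\varepsilon/4$. The resulting plan costs at most $(1+\varepsilon/4)^2\mathrm{OPT}+O(n)$. Since $\mathrm{OPT}=\Omega(n^{3/2})$, this is at most $(1+\varepsilon)\mathrm{OPT}$ for large $n$. The exponent of the running time is $O(\sqrt{n\log n}\,\log^5n)$. ∎

## 6 Conclusion and Discussion

For bounded single-exit clutter, near-optimal plans can be found in time $2^{O(\sqrt n\log^6n)}$, and the exponent $1/2$ is optimal if satisfiability has power index 1. In polynomial time, the worst-case ratio of greedy sequencing is optimal up to a factor $n^\varepsilon$, unless $\mathrm P=\mathrm{NP}$. In particular, the simple shape of the objects cannot by itself explain the success of greedy methods in [1].

The improvement in running time is asymptotic. Because of its logarithmic factors, the scheme will not replace the dynamic program of [1] on tens of objects. Theorem 3 does apply to other robots and rooms, whenever their roadmaps have polynomially bounded lengths and interaction graphs of bounded degree and small treewidth.

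Three questions are not settled here. Our reduction uses prescribed base positions at a distance from each object, and so leaves open the threshold for a robot that grasps handles on contact. The scheme does not cover several exits, where the end of one trip constrains the start of the next. Finally, we do not know whether exactly optimal plans can be found in comparable time.

## Appendix: A Gap for Monotone Circuits

We prove Lemma 1. A small set of true inputs will encode a short list of assignments, and the circuit will check the assignments on that list. This type of encoding follows Umans's use of dispersers [20]. Perfect hashing was used to create gaps for monotone circuits by Marx [21]. We also use the standard two-wire simulation of negation.

### A.1 Encoding Assignments

Let $\psi$ be a 3-CNF formula. Adding dummy variables if necessary, assume that it has $\nu$ variables and at most $\nu$ clauses, with $\nu$ large. Put $\alpha=\delta/2$ and $L=\nu^\kappa$, for an integer constant $\kappa$ chosen below.

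We use the expanders of Guruswami, Umans and Vadhan [22]. For fixed $\alpha>0$ and $L\le2^\nu$, they give a polynomial-time map $\Gamma$ from strings $z\in\{0,1\}^\nu$ to subsets of $\{1,\dots,m\}$ of size at most $d$, where
$$d=O\big((\nu\log L)^{1+1/\alpha}\big),\qquad m=\lceil d^2L^{1+\alpha}\rceil.$$
For every set $S$ of at most $L$ strings, $\big|\bigcup_{z\in S}\Gamma(z)\big|\ge d|S|/2$.

For any fixed $\kappa$ and large $\nu$, we have $d\le\nu^{2+1/\alpha}$. We can therefore choose $\kappa$ so that $L^{\delta/2}\ge4(\nu+1)d^2$. This gives
$$(\nu+1)d\le m^\delta,\qquad m^{1-\delta}\le L/2.\tag{2}$$

The circuit has $m$ inputs. Let $X$ be the set of true inputs, and call $z$ *approved* if $\Gamma(z)\subseteq X$. If $|X|<L/2$, then fewer than $L$ strings are approved.

Choose a prime $p$ with $\nu L^2<p\le2\nu L^2$. For $r\in\mathbb F_p$, define $H_r(z)=\sum_{i=1}^\nu z_ir^i$. Two distinct strings collide for at most $\nu$ values of $r$. Hence some $H_r$ is injective on any given set of fewer than $L$ strings.

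### A.2 Circuit Design

A *register* $Y$ consists of $2\nu$ wires $Y(i,b)$, for $1\le i\le\nu$ and $b\in\{0,1\}$. The *wires of $z$* are those with $b=z_i$.

Let $\varphi(z,X)$ be a predicate with a polynomial-size Boolean circuit in which only values computed from $z$ alone are negated. Define a monotone circuit $[\varphi](Y)$ as follows. Push all negations to the bits of $z$, and replace each literal "$z_i=b$" by $Y(i,b)$. Then conjoin $\bigwedge_i\big(Y(i,0)\vee Y(i,1)\big)$. This circuit has two properties.

- **(a)** If all wires of $z$ are true in $Y$ and $\varphi(z,X)$ holds, then $[\varphi](Y)$ is true.
- **(b)** If $[\varphi](Y)$ is true, then $Y$ has a true wire. If, moreover, all true wires of $Y$ are wires of $z$, then $\varphi(z,X)$ holds.

Approval is a predicate of this kind, since it equals $\bigwedge_j\big(j\notin\Gamma(z)\vee j\in X\big)$.

We create registers $Y^t_{r,a}$ for $0\le t\le\nu$ and $r,a\in\mathbb F_p$. The wire $Y^0_{r,a}(i,b)$ is true exactly when $a=0$, $b=0$ and the zero string is approved.

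For $t\ge1$, let $\varphi_{t,r,a,i,b}(z,X)$ state that one of the two strings $z'$ agreeing with $z$ outside position $t$ is approved and satisfies $H_r(z')=a$ and $z'_i=b$. Define
$$Y^t_{r,a}(i,b)=\bigwedge_{r'\in\mathbb F_p}\ \bigvee_{a'\in\mathbb F_p}[\varphi_{t,r,a,i,b}]\big(Y^{t-1}_{r',a'}\big).\tag{3}$$
The circuit accepts if all its inputs are true, or if
$$\bigwedge_{r\in\mathbb F_p}\ \bigvee_{a\in\mathbb F_p}[\psi]\big(Y^\nu_{r,a}\big)\tag{4}$$
is true.

When $X=\emptyset$, no register has a true wire, and the circuit rejects. The output is thus not constant, and all constant wires can be eliminated. After conversion to two-input gates, the circuit has size $m^{O(1)}$. It is constructed in polynomial time.

### A.3 Proof of Lemma 1

Suppose that $z$ satisfies $\psi$. Let $z^t$ agree with $z$ in its first $t$ positions and be zero elsewhere. Take $X=\bigcup_{t=0}^\nu\Gamma(z^t)$, which has size at most $m^\delta$ by (2). By (a) and induction on $t$, all wires of $z^t$ are true in $Y^t_{r,H_r(z^t)}$, for every $r$. Hence (4) is true.

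Now suppose that the circuit accepts a set $X$ with $|X|<L/2$. Not all inputs are true, so (4) holds. Choose $r^*$ such that $H_{r^*}$ is injective on the approved strings. We prove the following by induction on $t$:

> If $Y^t_{r,a}(i,b)$ is true, then some approved string $z$ has $H_r(z)=a$ and $z_i=b$.

This holds for $t=0$ by definition. For $t\ge1$, the conjunct $r'=r^*$ in (3) gives an $a'$ for which $[\varphi_{t,r,a,i,b}](Y^{t-1}_{r^*,a'})$ is true. By (b), this register has a true wire. By induction and injectivity, all its true wires belong to a single approved string $z$. Applying (b) again shows that $\varphi_{t,r,a,i,b}(z,X)$ holds, which supplies the required string.

The same argument, applied to the conjunct $r=r^*$ in (4), gives a string satisfying $\psi$. Consequently, if $\psi$ is unsatisfiable, every accepted set has size at least $L/2\ge m^{1-\delta}$. ∎
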